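# On the Subspace Identified by Partial Discretization-Expectation Estimation

Claude

*Autonomous unpublished manuscript*

The main theorem of Feng, Wen, Yu, and Zhu (2013) states that averaging kernel matrices over dichotomized versions of a secondary predictor $W$ recovers the partial central subspace of $Y$ on $X$. The theorem is false as printed, and we give a counterexample to each of its two inclusions. We then give a short proof of a corrected theorem. If $W$ has a density, the two subspaces agree modulo any subspace that is sufficient for the regression of $W$ on $X$. In particular, they are then equal when $X$ and $W$ are independent. We also show that no direction is lost if $W$ has a conditional density given $X$ and the thresholds range over the product of the marginal supports of $W$.

KEY WORDS: Conditional independence; Dichotomization; Partial central subspace; Partially linear model.

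## 1. INTRODUCTION

Consider a real response $Y$ and predictors $X\in\mathbb R^p$ and $W\in\mathbb R^q$, of which only $X$ is to be reduced. Write $P_{\mathcal K}$ for the orthogonal projection onto a subspace $\mathcal K$. The partial central subspace $\mathcal S=\mathcal S^{(W)}_{Y|X}$ of Chiaromonte, Cook, and Li (2002) is the smallest $\mathcal K$ such that

$$Y\perp\!\!\!\perp X\mid (P_{\mathcal K}X,W). \tag{1.1}$$

Their estimator needs a categorical $W$. Feng et al. (2013) therefore replaced $W$ by

$$W(t)=\big(I(W_1\le t_1),\ldots,I(W_q\le t_q)\big),\qquad t\in\mathbb R^q,$$

and called the resulting method partial discretization-expectation estimation (PDEE). Let $\mathcal S_t=\mathcal S^{(W(t))}_{Y|X}$. Let $M(t)$ be positive semidefinite with $\operatorname{Span}\{M(t)\}=\mathcal S_t$, and put $M=E\{M(T)\}$, where the random threshold $T$ satisfies $\operatorname{supp}W\subseteq\operatorname{supp}T$. Their Theorem 1 asserts that

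$$\operatorname{Span}(M)=\mathcal S. \tag{1.2}$$

**Under these hypotheses alone (1.2) is false, so no proof at the printed strength exists.** The results below need additional hypotheses. Our replacement, Theorem 1, gives (1.2) when $W$ has a density and is independent of $X$, and it bounds the discrepancy under dependence. Its proof rewrites conditional independence as a linear moment condition, and then uses the fact that a function vanishes almost everywhere on the zero set of its indefinite integral.

We know of no earlier correction of (1.2), and of no proof other than the original one. PDEE has been used on the strength of this identity, for example by Zhu, Guo, and Zhu (2015). Li et al. (2019) remarked that existing methods for continuous $W$ tend to perform poorly when $X$ and $W$ are related. The condition $W\perp\!\!\!\perp X\mid P_{\mathcal S}X$, which we use below, appears in Chiaromonte, Cook, and Li (2002). Hung, Liu, and Lu (2014, Proposition 3.1) identified $\mathcal S+\mathcal S_{W|X}$, where $\mathcal S_{W|X}$ is the central subspace of $W$ on $X$, with the central subspace of the composite response $(Y,W)$. Hilafu and Wu (2017) also worked with this response.

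Several ingredients of our proofs are familiar. The passage from $M$ to almost every $M(t)$ is the averaging argument of Li, Wen, and Zhu (2008) and Zhu et al. (2010), also used by Feng et al. (2013). Residual characterizations of conditional independence go back to Daudin (1980), and indicator-weighted moments are used as in Stute (1997). The role of a density parallels the theory of Hoeffding's (1948b) independence test, which can fail for singular laws (Yanagimoto 1970; see Even-Zohar 2020) and is repaired by averaging over the product of the marginals (Blum, Kiefer, and Rosenblatt 1961). Our second theorem builds on the weak transitivity of binary variables (Birch 1963; Pearl 1988).

Section 2 contains the counterexamples and the corrected theorems. Section 3 applies them to the partially linear model, and Section 4 comments on estimation. The proofs of the numbered results are collected in the Appendix.

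## 2. THE TARGET OF PARTIAL DISCRETIZATION-EXPECTATION ESTIMATION

We keep the hypotheses stated before (1.2) throughout. As is implicit in Feng et al. (2013), $M(T)$ is integrable and the subspaces $\mathcal S$ and $\mathcal S_t$ exist. Thus (1.1) holds exactly when $\mathcal K\supseteq\mathcal S$, and likewise for $W(t)$ and $\mathcal S_t$. Densities are with respect to Lebesgue measure.

### 2.1 Failure of the Two Inclusions

In both examples $p=1$, so every subspace is $\{0\}$ or $\mathbb R$. We take $M(t)$ to be $0$ or $1$ accordingly. The threshold $T$ has the law of $W$, as Feng et al. (2013) suggest, and $\epsilon\sim N(0,1)$ is independent of $(X,W)$.

*Example 1 (a spurious direction).* Let $(X,W)$ be standard bivariate normal with correlation $\rho\in(0,1)$, and let $Y=W+\epsilon$. Then $\mathcal S=\{0\}$. For every $t$, however,

$$\operatorname{cov}(Y,X\mid W\le t)=\rho\operatorname{var}(W\mid W\le t)>0 .$$

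Hence $\mathcal S_t=\mathbb R$ for every $t$, and $\operatorname{Span}(M)=\mathbb R$.

*Example 2 (a lost direction).* Let $W$ be uniform on the curve $|w_1|+|w_2|=1$, let $X\sim N(0,1)$ be independent of $W$, and let $Y=\operatorname{sgn}(W_1W_2X)+\epsilon$. Then $\mathcal S=\mathbb R$.

Take $t=(s,1-s)$ with $0<s<1$; the other three sides of the curve follow by reflection. The variable $W(t)$ splits the curve into $\{w_2>1-s\}$, $\{w_1>s\}$, and the remainder. Each of the first two pieces is invariant under a reflection that reverses the sign of $w_1w_2$. So $\operatorname{sgn}(W_1W_2)$ has mean zero on both pieces, and therefore on the third.

It follows that $\operatorname{sgn}(W_1W_2X)$ is a fair sign independent of $(X,\epsilon,W(t))$. Thus $\mathcal S_T=\{0\}$ almost surely, and $\operatorname{Span}(M)=\{0\}$.

The examples locate two invalid steps in the original argument. Its Proposition 1 passes from conditioning on $W$ to conditioning on the coarser $W(t)$, which Example 1 rules out. The proof of its Theorem 1 passes from conditioning on each $W(t)$ separately to conditioning on $W$, which Example 2 rules out.

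### 2.2 Corrected Statements

**Theorem 1.** Suppose that $W$ has a density or that $\operatorname{supp}T=\mathbb R^q$. Then, for every subspace $\mathcal L$ such that $W\perp\!\!\!\perp X\mid P_{\mathcal L}X$,

$$\operatorname{Span}(M)+\mathcal L=\mathcal S+\mathcal L. \tag{2.1}$$

In particular, (1.2) holds if, in addition, $X$ and $W$ are independent.

Example 1 shows that $\mathcal L$ cannot be omitted from (2.1). Example 2 shows that the first hypothesis cannot be omitted, even when $W$ has continuous marginals. Apart from the Lebesgue differentiation theorem and Fubini's theorem, the analytic content of the proof is the following lemma, a standard fact when $q=1$.

**Lemma 1.** Let $h$ be integrable on $\mathbb R^q$, and let $H(t)=\int_{w\le t}h(w)\,dw$. Then $h=0$ almost everywhere on $\{H=0\}$.

Theorem 1 leaves open whether directions inside $\mathcal L$ can be lost. The next result excludes this under stronger regularity conditions. It is not used in the proof of Theorem 1.

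**Theorem 2.** Suppose that $W$ has a conditional density given $X$ and that $\operatorname{supp}T\supseteq\prod_{k=1}^q\operatorname{supp}W_k$. Then $\mathcal S\subseteq\operatorname{Span}(M)$. If also $W\perp\!\!\!\perp X\mid P_{\mathcal S}X$, then (1.2) holds.

The support condition adds nothing to the original one when $q=1$ or when $W$ has rectangular support. It also holds for the product-of-marginals average in Equation (2.3) of Feng et al. (2013).

## 3. PARTIALLY LINEAR MULTI-INDEX MODEL

The principal application of PDEE is to the model

$$Y=\theta^{\top}W+g(\beta^{\top}X)+\epsilon. \tag{3.1}$$

For scalar $W$ the target can be determined exactly, and the last condition of Theorem 2 turns out to be necessary.

**Proposition 1.** In model (3.1), let $q=1$, $\theta\ne0$, and $\mathcal S=\operatorname{Span}(\beta)$. Suppose that $\epsilon$ is independent of $(X,W)$ and that $W$ has a conditional density given $X$. Then $\operatorname{Span}(M)$ is the smallest subspace $\mathcal K\supseteq\operatorname{Span}(\beta)$ such that $W\perp\!\!\!\perp X\mid P_{\mathcal K}X$. Consequently, (1.2) holds if and only if $W\perp\!\!\!\perp X\mid\beta^{\top}X$.

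## 4. FURTHER DISCUSSION

The root-$n$ theory of PDEE concerns the matrix $M$ and does not rely on (1.2). For completeness, we record it using Hoeffding's (1948a) decomposition. Let $T$ have the law of $W$, and let $Z_i=(X_i,Y_i,W_i)$ now denote independent copies of $(X,Y,W)$. Suppose that, uniformly in $t$,

$$M_n(t)=M(t)+n^{-1}\sum_i\phi(Z_i,t)+o_p(n^{-1/2}),\qquad E\phi(Z_1,t)=0 .$$

Suppose also that $M(W_1)$ and $\phi(Z_1,W_2)$ are square integrable and that $\phi(Z_1,W_1)$ is integrable.

Put $\psi(z)=E\phi(z,T)$ and $D_{ij}=\phi(Z_i,W_j)-\psi(Z_i)$. For $i\ne j$, $D_{ij}$ has mean zero given $Z_i$ and also given $Z_j$. Off-diagonal terms with different index sets are therefore uncorrelated, and $\sum_{i,j}D_{ij}=O_p(n)$. Hence

$$n^{-1}\sum_jM_n(W_j)-M=n^{-1}\sum_i\{M(W_i)-M+\psi(Z_i)\}+o_p(n^{-1/2}),$$

and the central limit theorem applies. The limiting variance includes the covariance of $M(W_i)$ and $\psi(Z_i)$. The formula in Theorem 2 of Feng et al. (2013), which evaluates $M$ at an independent copy of $W$, omits this term.

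We do not know whether, for $q\ge2$, the support condition of our Theorem 2 can be weakened to $\operatorname{supp}W\subseteq\operatorname{supp}T$.

## APPENDIX

### Proof of Lemma 1

Let $q=1$. The set $\{H=0\}$ has at most countably many isolated points. At any other point of this set where $H$ is differentiable, difference quotients taken along the set give $H'=0$. Since $H'=h$ almost everywhere, the claim follows.

For general $q$, define

$$H_k(t)=\int_{w_j\le t_j,\ j>k}h(t_1,\ldots,t_k,w_{k+1},\ldots,w_q)\,dw_{k+1}\cdots dw_q,$$

so that $H_0=H$ and $H_q=h$. For almost all values of the other coordinates, $H_{k-1}$ is the indefinite integral of $H_k$ in $t_k$. By the case $q=1$ and Fubini's theorem, $H_k=0$ almost everywhere on $\{H_{k-1}=0\}$. Apply this for $k=1,\ldots,q$. □

### Proof of Theorem 1

Let $\mathcal K$ be a subspace and $Q=I_p-P_{\mathcal K}$. For a positive semidefinite $B$, the number $\operatorname{tr}(QBQ)$ is nonnegative, and it is zero exactly when $\operatorname{Span}(B)\subseteq\mathcal K$. Since $\operatorname{tr}(QMQ)=E\operatorname{tr}\{QM(T)Q\}$,

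$$\operatorname{Span}(M)\subseteq\mathcal K\iff Y\perp\!\!\!\perp X\mid(P_{\mathcal K}X,W(t))\ \text{ for } T\text{-almost every }t. \tag{A.1}$$

Now let $\mathcal K\supseteq\mathcal L$ and $U=P_{\mathcal K}X$, so that $W\perp\!\!\!\perp X\mid U$. For bounded Borel functions $a$ and $b$, put

$$\xi=a(Y)\,\big[\,b(X)-E\{b(X)\mid U\}\,\big].$$

Let $V$ be $W$ or any $W(t)$. Because $E\{b(X)\mid U,V\}=E\{b(X)\mid U\}$, we have $E(\xi\mid U,V)=\operatorname{cov}\{a(Y),b(X)\mid U,V\}$. The family of variables $\xi$ is closed under multiplication by bounded functions of $U$, since these can be absorbed into $b$. So $E(\xi\mid U,V)$ vanishes for all $\xi$ exactly when $E(\xi\mid V)$ does. That is,

$$Y\perp\!\!\!\perp X\mid(U,V)\iff E(\xi\mid V)=0\ \text{ for all }\xi. \tag{A.2}$$

First take $\mathcal K=\mathcal S+\mathcal L$. Then $E(\xi\mid W)=0$, so $E\{\xi\mid W(t)\}=0$ for every $t$. By (A.2) and (A.1), $\operatorname{Span}(M)\subseteq\mathcal S+\mathcal L$.

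Next take $\mathcal K=\operatorname{Span}(M)+\mathcal L$. By (A.1) and (A.2), the function $H(t)=E\{\xi I(W\le t)\}$ vanishes for $T$-almost every $t$.

- If $W$ has a density $f$, then $H$ is the indefinite integral of $h(w)=E(\xi\mid W=w)f(w)$. Being continuous, $H$ vanishes on $\operatorname{supp}T$, and hence on $\operatorname{supp}W$. Lemma 1 gives $E(\xi\mid W)=0$.
- If $\operatorname{supp}T=\mathbb R^q$, then $H$ vanishes on a dense set. It is continuous from above, so it vanishes everywhere. Lower orthants determine a finite signed measure, so again $E(\xi\mid W)=0$.

By (A.2), $\mathcal S\subseteq\operatorname{Span}(M)+\mathcal L$. The two inclusions give (2.1). When $X$ and $W$ are independent, take $\mathcal L=\{0\}$. □

### Proof of Theorem 2

An *orthant with vertex $t$* is a product of $q$ half-lines, the $k$th being $(-\infty,t_k]$ or $(t_k,\infty)$.

*Step 1.* We claim the following. If $m$ is an integrable function from $\mathbb R^q$ to the $2\times2$ matrices with nonnegative entries, and $\det\int_Om=0$ for every orthant $O$, then $\det m=0$ almost everywhere.

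Let $q=1$, $N(t)=\int_{-\infty}^tm$, and $A=N(\infty)$. If $A=0$, then $m=0$ almost everywhere. Otherwise $A$ has rank one. After multiplying $m$ on the left and right by constant invertible matrices, we may assume that $A=\operatorname{diag}(1,0)$; nonnegativity is not needed again in this case. Then

$$0=\det N-\det(A-N)=N_{22},\qquad 0=\det N=-N_{12}N_{21}.$$

By Lemma 1, $m_{22}=0$ and $m_{12}m_{21}=0$ almost everywhere, so $\det m=0$ almost everywhere.

For $q>1$, write $w=(w_1,w')$. Apply the case $q=1$ to $w_1\mapsto\int_{O'}m(w_1,w')\,dw'$ for each orthant $O'\subset\mathbb R^{q-1}$ with rational vertex. For almost every $w_1$, the function $m(w_1,\cdot)$ is integrable and all these integrals are singular matrices. By continuity, the same holds for every $O'$. Induction and Fubini's theorem prove the claim.

*Step 2.* Let $U=P_{\operatorname{Span}(M)}X$. By (A.1), there is a countable set $D$, dense in $\operatorname{supp}T$, such that $Y\perp\!\!\!\perp X\mid(U,W(t))$ for all $t\in D$. Let $P_u$ be the conditional law of $(Y,X,W)$ given $U=u$. For almost every $u$, under $P_u$:

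- $W$ has a density $f_u$ and lies in $\prod_k\operatorname{supp}W_k$ almost surely;
- $Y\perp\!\!\!\perp X\mid W(t)$ for all $t\in D$.

Fix such a $u$. For bounded nonnegative Borel functions $a$ and $b$, set

$$m(w)=f_u(w)\,E_u\left\{\begin{pmatrix}1&b(X)\\ a(Y)&a(Y)b(X)\end{pmatrix}\,\middle|\,W=w\right\}.$$

Then

$$\det\int_Om=P_u(W\in O)^2\operatorname{cov}_u\{a(Y),b(X)\mid W\in O\}, \tag{A.3}$$

with both sides zero when $P_u(W\in O)=0$.

This determinant vanishes when the vertex of $O$ lies in $D$, and by continuity when it lies in $\operatorname{supp}T$. Moving each coordinate $t_k$ of an arbitrary vertex to a nearest point of $\operatorname{supp}W_k$ changes $O$ only by a null set for the law of $W$ under $P_u$. The new vertex lies in $\operatorname{supp}T$, so (A.3) vanishes for every orthant.

By Step 1, for almost every $w$,

$$0=\det m(w)=f_u(w)^2\operatorname{cov}_u\{a(Y),b(X)\mid W=w\}.$$

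Thus $Y\perp\!\!\!\perp X\mid W$ under $P_u$ for almost every $u$. This means that $Y\perp\!\!\!\perp X\mid(U,W)$, so $\mathcal S\subseteq\operatorname{Span}(M)$. The last assertion follows from Theorem 1 with $\mathcal L=\mathcal S$. □

### Proof of Proposition 1

Any subspace $\mathcal K$ with the two stated properties contains $\operatorname{Span}(M)$, by Theorem 1 with $\mathcal L=\mathcal K$. Theorem 2 gives $\operatorname{Span}(\beta)\subseteq\operatorname{Span}(M)$. It remains to prove that $W\perp\!\!\!\perp X\mid U$, where $U=P_{\operatorname{Span}(M)}X$.

Work under $P_u$ and write $I_t=I(W\le t)$. Since (A.3) vanishes for every orthant, $Y\perp\!\!\!\perp X\mid I_t$ for all $t$. Letting $t\to\infty$ gives $Y\perp\!\!\!\perp X$. Let $\Phi$ be the standard normal distribution function and $b$ a bounded Borel function. Whenever $I_t$ is nondegenerate, the law of total covariance gives

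$$0=\operatorname{cov}_u\{\Phi(Y),b(X)\}=\frac{\operatorname{cov}_u\{\Phi(Y),I_t\}\,\operatorname{cov}_u\{b(X),I_t\}}{\operatorname{var}_u(I_t)}.$$

Under $P_u$ the index $\beta^{\top}X$ is constant, and $\theta\neq0$, so $E_u\{\Phi(Y)\mid W=w\}$ is strictly monotone in $w$. The first factor in the numerator is therefore nonzero. Hence $\operatorname{cov}_u\{b(X),I_t\}=0$ for all $b$ and $t$, the degenerate case being trivial. This is the required independence. □
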